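# The Largest Convergence Ball of Iterative Methods under Center Continuity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local convergence theorems for Newton-type methods commonly rest on the center condition $\|\mathscr B^{-1}(F'(x)-\mathscr B)\|\le w_0(\|x-x^*\|)$, and the resulting radii have been enlarged one method at a time. We determine where this process ends. We consider all deterministic methods that evaluate $F$ and $F'$ but are not given $\mathscr B$, and we ask for convergence that is uniform over all operators satisfying the condition on the whole space. For every continuous, strictly increasing $w_0$ that crosses the value one, we find the largest attainable radius in infinite-dimensional Hilbert spaces. For concave $w_0$, we also find the largest radius valid in all Banach spaces, the extremal space being $L^1[0,1]$. Below these radii, one evaluation of $F'$ suffices. Above them, no prescribed number of evaluations of $F$ and $F'$ guarantees a point in the optimal ball. For $w_0(t)=Lt$, the radii are $1/L$ and $0.746256\ldots/L$, respectively.

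**Keywords:** nonlinear equations; convergence radius; generalized continuity; Banach space; lower bounds

## 1. Introduction

A basic task of numerical analysis is to approximate a solution $x^*$ of

$$F(x)=0,$$

where $F:Q_1\to Q_2$ is a Fréchet differentiable operator between real Banach spaces. This is usually done by iteration, and a local analysis tells how far from $x^*$ the initial point $x_0$ may lie.

For Newton's method, the sharp radius is $2/(3L)$ when $F'(x^*)^{-1}F'$ is Lipschitz with constant $L$ [3,4]. Sharp Newton radii are also known under average Lipschitz and majorant conditions [5,6]. Radii of interpolatory iterations and of imbedding methods are studied in [7,8], and an obstruction to global convergence of stationary iterations is proved in [9].

A large literature derives radii for high-order methods from conditions on $F'$ alone. Argyros, John and Regmi [1] do so for Wang's method [2],

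$$\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\qquad A_n=I-F'(x_n)^{-1}F'(y_n),\\
z_n&=y_n-\left(I+A_n+\tfrac54A_n^2\right)F'(x_n)^{-1}F(y_n),\\
x_{n+1}&=z_n-\left(I+A_n+\tfrac32A_n^2\right)F'(x_n)^{-1}F(z_n).
\end{aligned}\tag{1}$$

They assume a modulus of continuity $w$ for $\mathscr B^{-1}F'$ near $x^*$, together with the center condition

$$\|\mathscr B^{-1}(F'(x)-\mathscr B)\|\le w_0(\|x-x^*\|).\tag{2}$$

The invertible operator $\mathscr B$, typically $F'(x^*)$, appears in the analysis but is not available to the method.

As a motivating example, let $w_0(t)=Lt$. The three radii computed in [1] lie between $0.25/L$ and $0.31/L$. However, (2) makes $F'$ invertible up to distance $1/L$ from $x^*$, and it makes $x^*$ unique up to distance $2/L$. How much of this gap can be closed by better methods or better proofs?

We answer this question for condition (2). Let $R(Q_1,w_0)$ be the largest radius from which some deterministic method approximates $x^*$ uniformly over all operators satisfying (2) on $Q_1$ (Definition 1). For continuous, strictly increasing $w_0$ crossing the value one, we define two numbers $r_B$ and $r_H$ by (3) and (4) below, and we prove the following.

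- $R(Q_1,w_0)\ge r_B$ in every Banach space, by an explicit method that factors only $F'(x_0)$.
- $R(L^1[0,1],w_0)=r_B$ if $w_0$ is concave. This covers the Lipschitz and Hölder conditions.
- $R(Q_1,w_0)=r_H$ in every infinite-dimensional Hilbert space.

For $w_0(t)=Lt$ we obtain $r_B=0.746256\ldots/L$ and $r_H=1/L$. Both exceed Newton's radius $2/(3L)$, although the hypothesis is weaker. The sharp radii in [3–8] concern particular methods or families, and we know of no earlier determination of the optimum over all methods under (2).

Several tools are classical. The Banach space method is a recursive form of continuation [8,12]. The Hilbert space proof uses the averaging argument behind James's finite tree property [13], and the estimate obtained is related to Feischl's quasi-orthogonality of Galerkin approximations [14]. Hiding the solution in an unexplored direction is the technique of Nemirovsky and Yudin [10]. Jang and Ryu [11] recently used it to show that derivatives do not accelerate fixed-point iteration for contractions.

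Section 2 proves local convergence below the two radii, and Section 3 proves their optimality. Section 4 gives a semi-local counterpart. Section 5 evaluates the radii in examples, and Section 6 concludes.

## 2. Local Convergence

Open and closed balls are denoted by $S(x,\rho)$ and $S[x,\rho]$. We use two assumptions.

$(C_1)$ The function $w_0:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing, and $w_0(\rho_0)=1$ for some $\rho_0>0$.

$(C_2)$ $F(x^*)=0$, and there is a bounded invertible linear operator $\mathscr B:Q_1\to Q_2$ such that (2) holds for all $x\in Q_1$.

Since $Q_2$ is isomorphic to $Q_1$, we take $Q_2=Q_1$. A triple $(F,x^*,x_0)$ satisfying $(C_2)$ and $\|x_0-x^*\|\le r$ is called an *$r$-problem*.

**Definition 1.** *A method is a deterministic rule that starts from $x_0$ and chooses each new point from the earlier points and the values of $F$ and $F'$ there. It may depend on $Q_1$, $w_0$ and $r$, but it is given neither $x^*$ nor $\mathscr B$. The radius $r$ is attainable if, for some method,*

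$$\min_{n\le N}\|x_n-x^*\|\to0\quad\text{as }N\to\infty,$$

*uniformly over all $r$-problems. The supremum of the attainable radii is $R(Q_1,w_0)$.*

Set

$$\Phi(s)=\int_0^sw_0(t)\,dt,\qquad \Phi^*(\sigma)=\sup_{s\ge0}\,(\sigma s-\Phi(s)),\qquad \psi_r(\sigma)=r(\sigma-1)\frac{\sigma+w_0(r)}{\sigma-w_0(r)}.$$

The Banach radius is

$$r_B=\sup\{r\in(0,\rho_0):\ \psi_r(\sigma)<\Phi^*(\sigma)\ \text{ for all }\sigma>1\}.\tag{3}$$

Given a norm $|\cdot|$ on $\mathbb R^2$, let $d(z,z')$ be the infimum of $\int w_0(|\gamma|)\,|d\gamma|$ over rectifiable paths $\gamma$ from $z$ to $z'$. For the Euclidean norm, put

$$w_*(r)=\inf_{y\ne y'}\frac{d((r,y),(r,y'))}{|y-y'|}\le w_0(r).$$

The Hilbert radius $r_H$ is the infimum of those $r\in(0,\rho_0)$ for which

$$r\sqrt{1-w_*(r)^2}+w_*(r)\,y\le\Phi\big(\sqrt{r^2+y^2}\big)\quad\text{for all }y\ge0.\tag{4}$$

If there is no such $r$, we set $r_H=\rho_0$.

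**Note:**

1. Majorant analyses such as [1] give uniform error bounds, so their radii are covered by Definition 1 whenever they use only (2). In a fixed finite dimension, a grid search attains every radius. The question therefore concerns infinite-dimensional spaces and bounds independent of the dimension.
2. For $\sigma>1$, $\psi_r(\sigma)$ increases with $r$. Since $\psi_r(\sigma)\le2r\sigma$ and $\Phi^*(\sigma)\ge\sigma(\rho_0-\Phi(\rho_0))$, we have $r_B>0$. Moreover, $\psi_r(\sigma)\to\rho_0(\sigma+1)$ as $r\uparrow\rho_0$, while $\Phi^*(\sigma)\le\sigma w_0^{-1}(\sigma)<2\rho_0$ for $\sigma$ near $1$. Hence $r_B<\rho_0$.
3. The function $d$ is a continuous metric, and $d(0,z)=\Phi(|z|)$. A locally Lipschitz function is $1$-Lipschitz for $d$ exactly when its gradient has dual norm at most $w_0(|z|)$ almost everywhere.

Let $r<\rho_0$ and $p=w_0(r)<1$. For an $r$-problem, $J=F'(x_0)$ is invertible by (2). Our methods use only $G=J^{-1}F$, which is unchanged when $F$ is replaced by $\mathscr B^{-1}F$. They also commute with translations. In their analysis we may thus assume $\mathscr B=I$ and $x^*=0$. Writing $T(x)=x-F(x)$ and $E=I-J$, we have

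$$\|T'(x)\|\le w_0(\|x\|),\qquad \|T(x)\|\le\Phi(\|x\|),\qquad \|E\|\le p.\tag{5}$$

### 2.1. Banach Spaces

Let $D(x)=G(x)-(x-x_0)$ and $H_t(x)=x-x_0+tD(x)$. Fix positive integers $k$ and $n_0$, and put $t_n=\min\{1,n/n_0\}$. The method is

$$\begin{aligned}
P_0^t(x,y)&=x_0+y,\\
P_i^t(x,y)&=P_{i-1}^t\big(P_{i-1}^t(x,\hat y),\hat y\big),\qquad \hat y=y-\tfrac tkD(x),\quad 1\le i\le k,\\
x_{n+1}&=P_k^{t_{n+1}}(x_n,0).
\end{aligned}\tag{6}$$

Each step uses at most $2^k-1$ values of $F$. For $k=n_0=1$ this is the chord method. For the analysis, define

$$K_t(x)=x-JH_t(x)=(1-t)x_0+(1-t)E(x-x_0)+tT(x).$$

Its fixed points are the zeros of $H_t$, and $K_t'=(1-t)E+tT'$.

**Lemma 1.** *Let $\|E\|\le\kappa<1$ and $\delta,\Lambda>0$. Suppose that $\xi:[0,1]\to Q_1$ is $\Lambda$-Lipschitz, that $H_t(\xi(t))=0$, and that $\|K_t'\|\le\kappa$ on $S[\xi(t),\delta]$ for every $t$. If $k\ge10/(1-\kappa)$ and $n_0\ge2^{k+1}\Lambda/\delta$, then (6) evaluates $F$ only in these balls, and*

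$$\|x_n-\xi(1)\|\le\delta\,2^{n_0-n}\qquad(n\ge n_0).$$

**Proof.** Fix $t$. We prove the following claim by induction on $i$.

*If $H_{it/k}(\zeta)=y$, $e=\|x-\zeta\|$ and $\|K_t'\|\le\kappa$ on $S[\zeta,2^ie]$, then $P_i^t(x,y)$ uses only points of that ball, and $\|P_i^t(x,y)-\zeta\|\le e/2$.*

For $i=0$ we have $P_0^t(x,y)=\zeta$. Let $i\ge1$ and $\theta=(i-1)t/k$. On the ball, $K_\theta'$ is a convex combination of $E$ and $K_t'$, so $\|K_\theta'\|\le\kappa$. Also $tJD'=E-K_t'$ has norm at most $2$. Therefore

$$\|J(\hat y-H_\theta(\zeta))\|=\tfrac tk\|J(D(\zeta)-D(x))\|\le\frac{2e}k\le(1-\kappa)\frac e5 .$$

It follows that $z\mapsto K_\theta(z)+J\hat y$ is a contraction of $S[\zeta,e/5]$ into itself. Its fixed point $\hat\zeta$ satisfies $H_\theta(\hat\zeta)=\hat y$ and $\|x-\hat\zeta\|\le6e/5$. Since $S[\hat\zeta,2^{i-1}\cdot6e/5]\subset S[\zeta,2^ie]$, the induction hypothesis applies twice and gives

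$$\|P_i^t(x,y)-\zeta\|\le\frac14\cdot\frac{6e}5+\frac e5=\frac e2 .$$

This proves the claim.

Now $\xi(0)=x_0$. If $\|x_n-\xi(t_n)\|\le\Lambda/n_0$, then $\|x_n-\xi(t_{n+1})\|\le2\Lambda/n_0\le2^{-k}\delta$. The claim gives $\|x_{n+1}-\xi(t_{n+1})\|\le\Lambda/n_0$. For $n\ge n_0$ we have $t_n=1$, and each step halves the error. $\square$

We now construct the path $\xi$ when $r<r_B$. For $m\ge0$, define the convex function

$$f_t(m)=(1-t)p\,(tr+m)+t\,\Phi((1-t)r+m).$$

On $S[(1-t)x_0,m]$ we have $\|x\|\le(1-t)r+m$ and $\|x-x_0\|\le tr+m$. By (5), on this ball,

$$\|K_t(x)-(1-t)x_0\|\le f_t(m),\qquad\|K_t'(x)\|\le f_t'(m).\tag{7}$$

For $0<t<1$, put $\sigma=p+(1-p)/t>1$ and $s=(1-t)r+m$. Then $t=(1-p)/(\sigma-p)$ and $1-t=(\sigma-1)/(\sigma-p)$, and substitution gives

$$m-f_t(m)=t\,[\sigma s-\Phi(s)-\psi_r(\sigma)].\tag{8}$$

By (3), the bracket is positive for some $s\ge0$. This $s$ exceeds $\psi_r(\sigma)/\sigma\ge(1-t)r$, so it corresponds to some $m>0$. For $t=0$ and $t=1$, we have $f_t(m)<m$ for small $m>0$.

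Thus every $f_t$ has a smallest fixed point $m(t)\ge0$, and convexity gives $f_t'(m(t))<1$. The function $m(t)$ is continuous. Indeed, the inequality $f_t(m)<m$ at a point just above $m(t)$ persists for nearby $t$, and limits of fixed points are fixed points. By compactness, there are $\delta>0$ and $\kappa\in[p,1)$ such that

$$f_t'(m(t)+\delta)\le\kappa\qquad(0\le t\le1).$$

By (7), $K_t$ has a fixed point $\xi(t)\in S[(1-t)x_0,m(t)]$, and $\|K_t'\|\le\kappa$ on $S[(1-t)x_0,m(t)+\delta]$. The latter ball contains $S[\xi(t),\delta]$, and it contains $\xi(t')$ for $t'$ near $t$. With $\bar s=r+\max_tm(t)$, we obtain

$$(1-\kappa)\|\xi(t)-\xi(t')\|\le\|K_t(\xi(t'))-K_{t'}(\xi(t'))\|\le(\Phi(\bar s)+\bar s+2r)\,|t-t'| .$$

So $\xi$ is Lipschitz, with a constant depending only on $w_0$ and $r$. Finally, $m(1)=0$ gives $\xi(1)=x^*$. Lemma 1 now yields the first result.

**Theorem 1.** *Assume $(C_1)$ and let $r<r_B$. There are $k$, $n_0$ and $\delta$, depending only on $w_0$ and $r$, such that for every $r$-problem in every Banach space, method (6) satisfies*

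$$\|x_n-x^*\|\le\delta\,2^{n_0-n}\qquad(n\ge n_0).$$

### 2.2. Hilbert Spaces

For a positive integer $m$, let $M=2^m$ and $V_0=\{0\}$. For $j=0,\dots,M$, choose a finite $(1/m)$-net $\mathcal N_j$ in the compact set $(x_0+V_j)\cap S[x_0,m]$, evaluate $F$ on it, and put

$$V_{j+1}=V_j+\operatorname{span}G(\mathcal N_j).\tag{9}$$

The method performs (9) for $m=1,2,\dots$ in turn. It is very expensive, and its purpose is to identify the threshold.

Let $r<r_H$ and $\varepsilon>0$. We show that for all large $m$, every $r$-problem in every Hilbert space satisfies

$$\operatorname{dist}(x^*,x_0+V_M)<\varepsilon.\tag{10}$$

The point of $x_0+V_M$ nearest to $x^*$ lies in $S[x_0,r]$. So (10) implies that $\mathcal N_M$ contains a point within $\varepsilon+1/m$ of $x^*$.

Suppose that for infinitely many $m$ there is a problem violating (10). We normalize each as in (5) and omit the index $m$.

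*Step 1: Galerkin vectors.* Let $a_j$ be the point of $x_0+V_j$ nearest to $0$. Then $\varepsilon\le\|a_j\|\le r$ for $j\le M$. Put $u=a_M/\|a_M\|^2$, so that $u\perp V_M$ and $\langle x_0,u\rangle=1$. Let $U_j=\mathbb Rx_0+V_j$. Since $\langle Jz,z\rangle\ge(1-p)\|z\|^2$, there is a unique $v_j\in U_j$ with

$$\langle Jz,v_j\rangle=\langle z,u\rangle\qquad(z\in U_j).\tag{11}$$

Taking $z=x_0$ and $z=v_j$, and using $\|J\|\le2$, gives

$$\frac1{2r}\le\|v_j\|\le\frac1{(1-p)\varepsilon}.$$

*Step 2: one of these vectors nearly lies in the preceding space.* Let

$$\vartheta=\min_{1\le j<M}\operatorname{dist}(v_{j+1},U_j).$$

Let $v'$ be a convex combination of $v_1,\dots,v_j$, and let $v''$ be a convex combination of $v_{j+1},\dots,v_M$. The vector $z=v_{j+1}-v'$ lies in $U_{j+1}$ and has norm at least $\vartheta$. By (11),

$$(1-p)\|z\|^2\le\langle Jz,v_{j+1}-v'\rangle=\langle Jz,v''-v'\rangle\le2\|z\|\,\|v''-v'\|.$$

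Hence $\|v''-v'\|\ge(1-p)\vartheta/2$. Apply this to the averages $v'$ and $v''$ over the two halves of each dyadic block of $\{1,\dots,2^m\}$. By the identity

$$\tfrac12(\|v'\|^2+\|v''\|^2)=\|\tfrac12(v'+v'')\|^2+\tfrac14\|v''-v'\|^2,$$

the mean squared norm of the block averages grows by at least $(1-p)^2\vartheta^2/16$ at each of the $m$ subdivisions. Consequently

$$\vartheta\le\frac4{(1-p)^2\varepsilon\sqrt m}\to0 .$$

*Step 3: reduction to a plane.* Fix an index $j$ attaining $\vartheta$. For $x\in\mathcal N_j$ we have $G(x)\in V_{j+1}$, so

$$\langle F(x),v_{j+1}\rangle=\langle JG(x),v_{j+1}\rangle=\langle G(x),u\rangle=0.$$

Let $v$ be the orthogonal projection of $v_{j+1}$ onto $U_j$, normalized to unit length. This is possible for large $m$ by Steps 1 and 2. By (5), $F$ is bounded and Lipschitz on bounded sets, with constants independent of $m$. Therefore $\langle F(x),v\rangle\to0$ as $m\to\infty$, uniformly for $x\in x_0+V_j$ of bounded norm.

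Since $G(x_0)\ne0$, the space $V_j$ is nonzero. Write $v=ce_1+be_2$, where $e_1=a_j/\|a_j\|$, $e_2\in V_j$ is a unit vector, $b\ge0$ and $b^2+c^2=1$. The function

$$\tau(z)=\langle T(z_1e_1+z_2e_2),v\rangle$$

vanishes at $0$ and is $1$-Lipschitz for the metric $d$ of the Euclidean plane. For each fixed $y$,

$$\tau(\|a_j\|,y)=c\|a_j\|+by+o(1).$$

Pass to a subsequence along which $b$ and $c$ converge and $\|a_j\|\to\rho\in[\varepsilon,r]$. The limits satisfy $b\le w_*(\rho)$ and $|c\rho+by|\le\Phi(\sqrt{\rho^2+y^2})$ for all real $y$. Changing the sign of $y$ if necessary, we may take $c\ge0$.

Put $\beta=\arcsin b$, $y=\rho\tan\varphi$ and $W(s)=\Phi(s)/s$. The function $W$ is increasing, and

$$\cos(\varphi-\beta)\le W(\rho/\cos\varphi)\qquad(0\le\varphi<\pi/2).$$

This inequality remains true when $\beta$ is increased to $\arcsin w_*(\rho)$. For $\varphi<\beta$ the left side does not increase. For $\varphi\ge\beta$ the right side is at least $W(\rho/\cos\beta)\ge1$. Thus $\rho$ satisfies (4), which contradicts $\rho\le r<r_H$. We have proved the second result.

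**Theorem 2.** *Assume $(C_1)$. In a Hilbert space, every $r<r_H$ is attained by method (9), which evaluates $F'$ only at $x_0$. The number of values of $F$ needed for accuracy $\varepsilon$ can be bounded in terms of $w_0$, $r$ and $\varepsilon$.*

For concave $w_0$, the good points can be recognized without knowing $x^*$.

**Proposition 1.** *In Theorem 2, let $w_0$ be concave and fix $r'\in(r,\rho_0)$. Among those of the first $N$ evaluated points that lie in $S[x_0,r']$, let $\hat x_N$ minimize $\|G\|$. Then $\hat x_N\to x^*$ uniformly over all $r$-problems.*

**Proof.** Concavity gives $W(2r')\le w_0(r')<1$. Hence, by (5), on $S[x_0,r']$,

$$\tfrac12(1-w_0(r'))\|x-x^*\|\le\|G(x)\|\le\tfrac2{1-p}\|x-x^*\|.$$

This ball contains $S[x^*,r'-r]$, so the assertion follows from Theorem 2. $\square$

## 3. Optimality of the Radii

The main obstruction is an operator that is affine on a half-space containing $x_0$ and has a second zero there. We build it from the following planar object.

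**Definition 2.** *Let $0<\rho<\rho_0$. A trap of level $\rho$ in a normed plane consists of a line $\ell$ at distance $\rho$ from $0$, a point $\bar z\in\ell$, and a real function $\tau$ on $\ell\cup\{0\}$. The function is affine on $\ell$, is $1$-Lipschitz for $d$, and satisfies $\tau(0)=0$ and $\tau(\bar z)=|\bar z|$.*

**Lemma 2.** *Given a trap, there are numbers $\mu>1$ arbitrarily close to $1$ for which a function $\tilde\tau\in C^\infty(\mathbb R^2)$ exists with these properties:*

*(i) $\tilde\tau$ vanishes near $0$, and $\|\tilde\tau'(z)\|\le w_0(|z|)$ for all $z$;*

*(ii) $\tilde\tau$ is affine on an open half-plane $\mathcal H$ that contains $\mu\ell$ and on which $|z|\ge\rho$;*

*(iii) $\tilde\tau(\mu\bar z)=|\mu\bar z|$.*

**Proof.** McShane's theorem [15] states that a real $1$-Lipschitz function on a subset of a metric space has a $1$-Lipschitz extension to the whole space. Extend $\tau$ to $(\mathbb R^2,d)$ in this way.

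The slope of $\tau$ along $\ell$ is at most $w_0(\rho)$, as is seen at a point of $\ell$ nearest to $0$. By the Hahn–Banach theorem, $\tau|_\ell$ has an affine extension with gradient norm at most $w_0(\rho)$. Let $\mathcal H_0$ be the closed half-plane bounded by $\ell$ that omits $0$, and replace $\tau$ on $\mathcal H_0$ by this affine function. Since $|z|\ge\rho$ on $\mathcal H_0$, the new function is still $1$-Lipschitz for $d$.

For $\lambda>1$, set $\tau_1(z)=\lambda^2\tau(z/\lambda^2)$. Then $|\tau_1(z)|\le\lambda^2\Phi(|z|/\lambda^2)$. Since $w_0$ is strictly increasing, $\lambda\Phi(s/\lambda)-\lambda^2\Phi(s/\lambda^2)$ is positive and increasing for $s>0$. Choose $\eta>0$ so small that this difference is at least $2\eta$ for $s\ge\rho$. Put

$$\Psi(z)=\max\{0,\lambda\Phi(|z|/\lambda)-\eta\},\qquad \tau_2=\max\{-\Psi,\min\{\tau_1+\eta,\Psi\}\}.$$

Then $\tau_2$ vanishes near $0$, equals $\tau_1+\eta$ on $\lambda^2\mathcal H_0$, and has gradient norm at most $w_0(|z|/\lambda)$ almost everywhere.

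For $\mu\ge\lambda^2$, the function $\tau_2(\mu\bar z)-\mu|\bar z|$ is affine in $\mu$. It equals $\eta$ at $\lambda^2$, and its slope is at most $-(1-w_0(\rho))\rho$. So it vanishes at some $\mu>\lambda^2$, and $\mu\to1$ as $\lambda\to1$ and $\eta\to0$.

Let $\tilde\tau$ be the convolution of $\tau_2$ with an even smooth probability density supported in $|z|\le\delta$. For small $\delta$, properties (ii) and (iii) hold, and $\tilde\tau$ vanishes on a neighborhood of the set $|z|\le\delta/(\lambda-1)$. Outside this set,

$$\|\tilde\tau'(z)\|\le w_0((|z|+\delta)/\lambda)\le w_0(|z|).\qquad\square$$

**Lemma 3.** *Consider a trap of level $\rho$. Suppose that there are linear isometries $\iota_j:\mathbb R^2\to Q_1$ and linear maps $\Pi_j:Q_1\to\mathbb R^2$ of norm one, $j=1,2,\dots$, such that:*

*(a) $\Pi_j\iota_j=I$;*

*(b) all the $\iota_j$ agree on vectors parallel to $\ell$;*

*(c) for each $x\in Q_1$, the sequence $\Pi_jx$ converges to a vector parallel to $\ell$.*

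*Then, for every $r>\rho$, every method and every $N$, there is a $C^\infty$ $r$-problem with $\mathscr B=F'(x^*)$ on which $\|x_n-x^*\|\ge\rho$ for all $n\le N$.*

**Proof.** Apply Lemma 2 with $\mu\rho<\min\{r,\rho_0\}$. Let $z^0\in\mu\ell$ have norm $\mu\rho$, and let $z^1=\mu\bar z$. Set $x_0=0$, $x_j^*=-\iota_jz^0$ and

$$\tilde F_j(x)=x-x_j^*-\tilde\tau(z^0+\Pi_jx)\,\frac{\iota_jz^1}{|z^1|}.$$

Since $z^0+\Pi_jx=\Pi_j(x-x_j^*)$, we have

$$\tilde F_j(x_j^*)=0,\qquad \tilde F_j'(x_j^*)=I,\qquad\|\tilde F_j'(x)-I\|\le w_0(\|x-x_j^*\|).$$

As $\|x_j^*\|=\mu\rho<\rho_0$, the operator $\tilde F_j'(0)$ is invertible. Thus $F_j=\tilde F_j'(0)^{-1}\tilde F_j$ defines an $r$-problem with $\mathscr B=F_j'(x_j^*)$.

By (b), the point $\bar x=\iota_j(z^1-z^0)$ does not depend on $j$. By Lemma 2(iii), $F_j(\bar x)=0$. The open half-space $Z_j=\{x:z^0+\Pi_jx\in\mathcal H\}$ contains $0$ and $\bar x$, and $F_j$ is affine there with derivative $I$. Therefore

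$$F_j(x)=x-\bar x\qquad(x\in Z_j).$$

Run the method on the operator $x-\bar x$, obtaining $x_0,\dots,x_N$. By (c), all these points lie in $Z_j$ for large $j$. The method then produces the same points on $F_j$, and $\|x_n-x_j^*\|\ge|z^0+\Pi_jx_n|\ge\rho$. $\square$

**Lemma 4.** *If $w_0$ is concave and $r_B<r<\rho_0$, then the plane with norm $|z|=|z_1|+|z_2|$ has a trap of level $r$.*

**Proof.** Let $p=w_0(r)$ and $\psi=\psi_r$. The closed set $\{\sigma\ge1:\Phi^*(\sigma)\le\psi(\sigma)\}$ is nonempty by (3), and it omits $1$. Let $\sigma$ be its least element.

Let $1<\sigma'<\sigma$. Since $\Phi^*(\sigma)<\infty$, there is $h'$ with $w_0(h')=\sigma'$, and

$$\psi(\sigma')<\Phi^*(\sigma')=\sigma'h'-\Phi(h'),\qquad\psi(\sigma)\ge\sigma h'-\Phi(h').$$

Hence $h'<(\psi(\sigma)-\psi(\sigma'))/(\sigma-\sigma')$. Letting $\sigma'\uparrow\sigma$, we obtain a number $h>r$ with

$$w_0(h)=\sigma,\qquad\psi(\sigma)=\sigma h-\Phi(h),\qquad h\le\psi'(\sigma)=r+\frac{2rp(1-p)}{(\sigma-p)^2}.$$

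Define

$$s=r\,\frac{\sigma+p}{\sigma-p}>r,\qquad a=\sigma r-\psi(\sigma).$$

Then $\psi(\sigma)=(\sigma-1)s$ and $\sigma(s-r)=p(s+r)=s-a$. By concavity of $w_0$,

$$a+\Phi(r)=2\Phi(r)-\int_r^h(\sigma-w_0(t))\,dt\ge pr-\tfrac12(\sigma-p)(h-r)\ge pr\,\frac{\sigma-1}{\sigma-p}>0.\tag{12}$$

Take the line $z(\theta)=((1-\theta)r,\theta s)$, $\theta\in\mathbb R$, and set

$$\tau(z(\theta))=a+\theta p(r+s),\qquad\tau(0)=0,\qquad\bar z=z(1).$$

The norm $\nu(\theta)=|z(\theta)|$ equals $r+\theta(s-r)$ on $[0,1]$. It grows at rate $r+s$ as $\theta$ moves away from this interval. So the line has distance $r$ from $0$, and $\tau(\bar z)=s=|\bar z|$. It remains to check the Lipschitz condition.

*Pairs containing the origin.* For $0\le\theta\le1$, inequality (12) and the choice of $\sigma$ give

$$-\Phi(r)\le a\le\tau(z(\theta))=\sigma\nu(\theta)-\psi(\sigma)\le\Phi(\nu(\theta)).\tag{13}$$

Outside $[0,1]$, $\tau$ changes at rate $p(r+s)$, and $\Phi(\nu(\theta))$ grows at least as fast. Thus $|\tau(z)|\le\Phi(|z|)=d(0,z)$ on the whole line.

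*Pairs on the line.* For two points $z,z'$, put $g=(|z|+|z'|-|z-z'|)/2$. Any path joining them has length at least $(|z|-g)+(|z'|-g)$. At arc length $l$ from $z$, the norm along the path is at least $|z|-l$, and likewise from $z'$. Hence

$$d(z,z')-p|z-z'|\ge\Delta:=\int_g^{|z|}(w_0(t)-p)\,dt+\int_g^{|z'|}(w_0(t)-p)\,dt.$$

On the line, $|\tau(z)-\tau(z')|=p|z-z'|$. So we must show $\Delta\ge0$ for $z=z(\theta)$ and $z'=z(\theta')$ with $\theta'<\theta$.

If $\theta\le0$ or $\theta'\ge1$, then $g\ge r$, and this is clear. Otherwise, replacing $(\theta',\theta)$ by $(\max\{\theta',0\},\min\{\theta,1\})$ preserves $g$ and does not increase $\Delta$. For $0\le\theta'<\theta\le1$, passing to $(0,\theta-\theta')$ lowers $|z|$, $|z'|$ and $g$ by the same amount, which again does not increase $\Delta$.

We are left with $\theta'=0$ and $0\le\theta\le1$. Here $g=(1-\theta)r$, $\Delta(0)=0$, and

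$$\Delta'(\theta)=(s-r)\,[w_0(r+\theta(s-r))-p]+2r\,[w_0(r-\theta r)-p].$$

This derivative is concave and vanishes at $0$, so once negative it stays negative. Thus $\Delta(\theta)\ge\min\{0,\Delta(1)\}$. By (13), $\Phi(s)\ge s$ and $\Phi(r)\ge-a$. Therefore

$$\Delta(1)=\Phi(s)+\Phi(r)-p(r+s)\ge s-a-p(r+s)=0.\qquad\square$$

We now apply the lemmas in three cases.

*The space $L^1[0,1]$.* Take the trap of Lemma 4, whose level may be arbitrarily close to $r_B$. Let $\beta=r/(r+s)$, and let $B_j$ be the set of $\omega\in[0,1]$ for which the fractional part of $j\omega$ is less than $\beta$. Define

$$\iota_jz=-\frac{z_1}\beta\mathbf 1_{B_j}+\frac{z_2}{1-\beta}\mathbf 1_{B_j^c},\qquad \Pi_jx=\Big(-\int_{B_j}x,\ \int_{B_j^c}x\Big).$$

The $\iota_j$ are isometries, $\|\Pi_j\|=1$, and (a) holds. The direction of the line is $(-\beta,1-\beta)$, and every $\iota_j$ sends it to the constant function $1$. This gives (b). Finally, $\Pi_jx\to(\int_0^1x)\,(-\beta,1-\beta)$ for step functions, and hence for all $x$ by density. This gives (c), so Lemma 3 applies.

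*Infinite-dimensional Hilbert spaces with $r_H<\rho_0$.* Let $\rho$ satisfy (4), and put $b=w_*(\rho)$. On the line $z_1=\rho$, define

$$\tau(\rho,y)=\rho\sqrt{1-b^2}+by,\qquad \bar z=\big(\rho,\ \rho b/\sqrt{1-b^2}\big).$$

By (4) and the definition of $w_*$, this is a Euclidean trap. Choose an orthonormal sequence $e_0,e_1,\dots$, put $\iota_jz=z_1e_j+z_2e_0$, and let $\Pi_j$ be the adjoint of $\iota_j$. Lemma 3 applies, and $\rho$ may be arbitrarily close to $r_H$.

*Infinite-dimensional Hilbert spaces with $r_H=\rho_0$.* Let $r>\rho_0$, and choose $\eta>0$ with $1+\eta<w_0(r)$. Take a linear isometry $U:Q_1\to Q_1$ that is not onto, and a unit vector $v$ orthogonal to its range. Start from $x_0=0$, and answer each query $x$ with the value $Ux-rv$ and the derivative $\eta I$. This determines $x_0,\dots,x_N$.

Choose a unit vector $u$ orthogonal to these points, and put $x^*=ru$. There is an orthogonal operator $\mathscr B$ that agrees with $U$ on their span and sends $u$ to $v$. Choose $\delta\in(0,r)$ so that $w_0(r-\delta)\ge1+\eta$ and the balls $S[x_n,\delta]$ around distinct points are disjoint. Let $\chi$ be smooth and nonincreasing, equal to $1$ near $0$ and to $0$ on $[\delta,\infty)$, with $|t\chi'(t)|\le1$. Summing over distinct points, define

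$$F(x)=\mathscr B(x-x^*)+\sum_n\chi(\|x-x_n\|)\,(\eta I-\mathscr B)(x-x_n).$$

The derivative of $z\mapsto\chi(\|z\|)z$ is self-adjoint, with eigenvalues $\chi(t)$ and $\chi(t)+t\chi'(t)$ at $t=\|z\|$. Both lie in $[-1,1]$. Hence $\|\mathscr B^{-1}F'-I\|$ is at most $1+\eta$ on the balls and zero elsewhere. Since $\|x_n-x^*\|\ge r$, condition (2) holds, $F(x^*)=0$ and $F'(x^*)=\mathscr B$. This $r$-problem reproduces all the answers.

Combining the three cases with Theorems 1 and 2 gives the main result.

**Theorem 3.** *Assume $(C_1)$.*

*(i) If $Q_1$ is an infinite-dimensional Hilbert space, then $R(Q_1,w_0)=r_H$.*

*(ii) If $w_0$ is concave, then the minimum of $R(Q_1,w_0)$ over all Banach spaces is $r_B$, and it is attained by $Q_1=L^1[0,1]$.*

*In the spaces of (i), and in $L^1[0,1]$ under (ii), the following holds for every $r>R(Q_1,w_0)$. For every method and every $N$, there is a $C^\infty$ $r$-problem with $\mathscr B=F'(x^*)$ such that*

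$$\|x_n-x^*\|\ge R(Q_1,w_0)\qquad(n=0,\dots,N).$$

**Remark 1.**

(i) The operators constructed are affine near every queried point. So Theorem 3 remains true if methods may evaluate derivatives of all orders.

(ii) For these operators, $\mathscr B^{-1}F'$ is Lipschitz on $S(x^*,\rho_0)$, with a constant $K$ depending only on $w_0$ and $r$. In Lemma 3, $K$ is a bound for $\tilde\tau''$ on $|z|\le\rho_0$, and in the last case $K=0$. Thus $r$ remains unattainable when the two-point condition of [1] is added with $w(t)=Kt$.

(iii) Suppose that the hypotheses of [1] also hold. By Theorem 1, a fixed number of steps of (6) takes any $x_0\in S[x^*,r]$, $r<r_B$, into the ball found there. One may then switch to method (1).

## 4. Semi-Local Convergence

Method (6) also has a sharp semi-local theorem. Assume:

$(H_1)$ The function $\gamma_0:[0,R_0]\to[0,1]$ is continuous and nondecreasing, and $\gamma_0<1$ on $[0,R_0)$.

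$(H_2)$ For some bounded invertible $\mathscr B$, $\|\mathscr B^{-1}(F'(x)-\mathscr B)\|\le\gamma_0(\|x-x_0\|)$ on $S(x_0,R_0)$.

$(H_3)$ $\|\mathscr B^{-1}F(x_0)\|\le\eta$, where $0<\eta<\int_0^{R_0}(1-\gamma_0(t))\,dt$.

Define $R^*<R_0$ by $\int_0^{R^*}(1-\gamma_0(t))\,dt=\eta$. Put $\delta=(R_0-R^*)/2$ and $\kappa=\gamma_0(R^*+\delta)$, and normalize $\mathscr B=I$. For $x\in S[x_0,R^*]$,

$$\|T(x)-x_0\|\le\eta+\int_0^{R^*}\gamma_0(t)\,dt=R^*,\qquad\|E(x-x_0)\|\le R^*.$$

So every $K_t$ maps $S[x_0,R^*]$ into itself, and $\|K_t'\|\le\kappa$ on $S[x_0,R^*+\delta]$. The fixed points $\xi(t)$ form a path with Lipschitz constant $2R^*/(1-\kappa)$, and Lemma 1 applies.

**Theorem 4.** *Under $(H_1)$–$(H_3)$, in any Banach space, method (6) converges to a solution $x^*\in S[x_0,R^*]$ for suitable $k$ and $n_0$ depending only on $\gamma_0$ and $\eta$.*

The bound in $(H_3)$ cannot be relaxed. If $\eta\ge\int_0^{R_0}(1-\gamma_0(t))\,dt$, then the scalar function $F(x)=\eta+\int_0^x(1-\gamma_0(|t|))\,dt$ has no zero in $(-R_0,R_0)$.

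## 5. Numerical Examples

**Example 1.** Let $w_0(t)=Lt$, and scale so that $L=1$. Then $\Phi^*(\sigma)=\sigma^2/2$. With $y=\sigma-r$, the inequality in (3) becomes

$$y^3-r(5r-2)y+4r^2(1-r)>0.$$

It holds automatically for $0<y\le1-r$. It holds for all $y>0$ exactly when $(5r-2)^3<108r(1-r)^2$. Hence $Lr_B=0.746256\ldots$ is the positive root of

$$17r^3+66r^2-48r-8=0.$$

In this case, Theorem 1 needs (2) only on a ball about $x^*$ of radius greater than $3/(2L)$. Indeed, by (8), the number $s=(1-t)r+m(t)$ is the smaller root of $\sigma s-s^2/2=\psi_r(\sigma)$, so $s\le\sigma$. For $\sigma\ge3/2$, concavity of $\psi_{3/4}$ gives

$$\psi_r(\sigma)\le\psi_{3/4}(\sigma)\le\tfrac98+\tfrac54\left(\sigma-\tfrac32\right)\le\tfrac32\sigma-\tfrac98 .$$

Thus $s\le3/2$ for all $t$, and $\delta$ may be taken arbitrarily small. Theorem 1 therefore applies to the first three examples of [1] on their stated domains. Table 1 compares the guaranteed radii.

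**Table 1.** Radii for the examples of [1].

| Example in [1] | $L$ | Radius of (1) in [1] | $r_B$ |
|---|---|---|---|
| 1 | $e-1$ | 0.175791 | 0.434304 |
| 2 | $1$ | 0.305102 | 0.746256 |
| 3 | $21/2$ | 0.024000 | 0.071072 |

**Example 2.** Let $w_0(t)=(t/\rho_0)^\alpha$ with $0<\alpha\le1$, and scale so that $\rho_0=1$. The function

$$q(z)=\frac{\operatorname{Im}(|z_1|+iz_2)^{1+\alpha}}{1+\alpha}$$

has Euclidean gradient norm $|z|^\alpha$ almost everywhere, so it is $1$-Lipschitz for $d$. With $y=r\tan\varphi$, concavity of $\log\cos$ gives

$$\partial_yq(r,y)=r^\alpha\frac{\cos(\alpha\varphi)}{\cos^\alpha\varphi}\ge r^\alpha .$$

Hence $w_*(r)=w_0(r)=r^\alpha$, and (4) becomes $\sqrt{1-r^{2\alpha}}\le c_\alpha r^\alpha$, where

$$c_\alpha=\min_{y\ge0}\left[\frac{(1+y^2)^{(1+\alpha)/2}}{1+\alpha}-y\right].$$

The weighted arithmetic–geometric mean inequality gives $(1+y^2)^{1+\alpha}\ge\alpha^{-\alpha}(1+\alpha)^{1+\alpha}y^2$ and $\alpha^\alpha(1+\alpha)^{1-\alpha}\le1$, the latter strictly for $\alpha<1$. So $c_\alpha>0$ for $\alpha<1$, while $c_1=0$. Substituting $\sigma=r^\alpha u$ in (3) as well, we obtain

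$$r_H=\rho_0\,(1+c_\alpha^2)^{-1/(2\alpha)},\qquad r_B=\rho_0\left(\max_{u\ge1}\left[u-\frac{\alpha\,u^{1+1/\alpha}}{1+\alpha}\cdot\frac{u-1}{u+1}\right]\right)^{-1/\alpha}.$$

For $\alpha=1/2$, this gives $r_H\approx0.9901\rho_0$ and $r_B\approx0.6057\rho_0$. Among the Hölder conditions, only the Lipschitz condition has $r_H$ equal to the invertibility radius $\rho_0$.

## 6. Conclusions

Under the center condition (2), the radius of uniform convergence of deterministic methods has an exact limit. It equals $r_H$ in infinite-dimensional Hilbert spaces. For concave $w_0$, it equals $r_B$ over the class of Banach spaces. Every smaller radius is reached with one derivative evaluation, and neither more derivatives nor a higher convergence order can exceed the limit.

Three questions remain open here: the exact Banach radius for nonconcave $w_0$, the exact radius when a two-point modulus $w$ is prescribed as well, and the least cost of reaching a given radius. The methods above were designed to establish the radii and are not claimed to be economical.
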